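# Randomly Signed Low-Density NOMA: When No Mapping Beats the Regular Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shental, Zaidel and Shamai computed the large-system throughput $C^{\rm reg}$ of low-density code-domain non-orthogonal multiple access (NOMA) for regular, locally tree-like user-resource mappings. We ask how much a different mapping can gain. Consider Gaussian inputs, equal powers, no fading, load $\beta\ge1$, and $d\ge2$ equal-magnitude chips per user. For independent random chip signs, we prove that no mapping exceeds $C^{\rm reg}$ whenever $10(d+10-\beta d)\,\mathsf{snr}\le d(d+9)$. This covers every signal-to-noise ratio (SNR) once $\beta d\ge d+10$. The mapping may have any size, any resource degrees and any number of short cycles. The bound has no error term, and it is asymptotically attained when $\beta d$ is an integer. For regular mappings with $d=2$ it holds at every SNR. Some restriction is necessary: for $d=3$ and $\beta=1$, the cube graph beats $C^{\rm reg}$ at high SNR, and with random quaternary phases it does so at low SNR. For repetition-based spreading on regular mappings we give a different bound. It lies strictly above $C^{\rm reg}$ and is attained by Steiner systems whenever they exist.

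## I. Introduction

In low-density code-domain (LDCD) NOMA, each of $K$ users spreads its symbols over $d$ of $N$ shared resources. Once the sparsity $d$, the load $\beta=K/N$ and the law of the chips are fixed, the designer still chooses which user occupies which resource.

Shental, Zaidel and Shamai [1] analyzed mappings that are regular and locally tree-like. They obtained one limiting throughput, $C^{\rm reg}$, for both repetition-based and random binary spreading. They observed that it exceeds the throughputs of dense random spreading [3] and of Poisson-irregular sparse spreading [4]. The limit was later established rigorously, in closed form and for arbitrary unit-modulus chips [2]. Several ensembles were compared for binary inputs in [5], and finite regular designs were compared numerically with the limit in [6]. For independent Rayleigh fading on each chip, regular mappings were found in [7] to be asymptotically optimal as $d\to\infty$.

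These results leave open whether a carefully chosen mapping can beat $C^{\rm reg}$ at fixed $d$. The Cover–Wyner bound $\frac12\log_2(1+\beta\,\mathsf{snr})$ applies to all mappings, but its gap to $C^{\rm reg}$ does not vanish even as $d\to\infty$. Jensen's inequality cannot settle the question either. Under random signs, the expected determinant in the throughput formula is a matching polynomial [8]. Among biregular bipartite graphs, the normalized logarithm of that polynomial is *minimized* by the infinite tree [9], [10].

In this paper we prove that the tree nevertheless *maximizes* the expected logarithm of the determinant, provided that $10(d+10-\beta d)\,\mathsf{snr}\le d(d+9)$. The competitors are all finite mappings with $d$ randomly signed chips per user. To our knowledge, this is the first converse for arbitrary mappings that meets the formula of [1] exactly. It follows from a stronger inequality for the minimum mean-square error (MMSE). We also show that the conclusion can fail if the condition is dropped, or if the random signs are replaced by repetition or by random quaternary phases. The three schemes are indistinguishable in the limit studied in [1], [2], but they respond differently to short cycles.

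Section II sets up the model and recalls the known limit. Section III proves the bounds and the counterexamples. Section IV evaluates them, and Section V states what remains open.

## II. LDCD-NOMA with an Arbitrary Mapping

A *mapping* is an $N\times K$ zero-one matrix $\mathbf B$ with exactly $d\ge2$ ones in each column. Throughout,
$$\beta=K/N\ge1,\qquad r=\beta d,\qquad s=\mathsf{snr}>0,\qquad t=s/d .$$
Thus $r$ is the average number of users per resource. The mapping is *regular* if every row has exactly $r$ ones. Its factor graph joins resource $n$ to user $k$ when $B_{nk}=1$, and $\partial n$ denotes the set of users on resource $n$. A sequence of regular mappings with fixed $(d,r)$ is *locally tree-like* if, for each length, the number of cycles of that length divided by $N$ tends to zero.

The channel is
$$\mathbf y=\sqrt t\,\mathbf A\mathbf x+\mathbf n ,$$
where $\mathbf x$ and $\mathbf n$ are independent standard Gaussian vectors, and the receiver knows $\mathbf A$. In *repetition-based spreading*, $\mathbf A=\mathbf B$. In *random binary spreading*, the ones of $\mathbf B$ are replaced by independent uniform signs. The throughput per resource and the average MMSE are
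$$C(\mathbf B)=\frac1{2N}\mathbb E\log_2\det(\mathbf I+t\mathbf A\mathbf A^T),\qquad m(\mathbf B)=\frac1K\mathbb E\operatorname{tr}(\mathbf I+t\mathbf A^T\mathbf A)^{-1}. \tag{1}$$
Differentiation gives
$$(2\ln2)\,s\frac{\partial C}{\partial s}=\beta(1-m)=1-\frac1N\mathbb E\operatorname{tr}(\mathbf I+t\mathbf A\mathbf A^T)^{-1}. \tag{2}$$
Our bounds hold for each fixed $\mathbf B$. They therefore also cover random mappings chosen independently of the signs.

We use the following form of [2, Theorem 2]. Along a regular locally tree-like sequence, the eigenvalue distribution of $\mathbf A\mathbf A^T$ converges to a law $\mu$ on $[0,dr]$ that has a density. Its transform $g_*=\int(1+t\nu)^{-1}\mu(\mathrm d\nu)$ equals $1/(1+rtb)$, where $a,b>0$ solve
$$a=\frac1{1+(r-1)tb},\qquad b=\frac1{1+(d-1)ta}.$$
The substitution $p=tab/(1+tab)$ turns these equations into
$$p(1-p)=t\,m_*g_*,\qquad m_*\triangleq1-dp,\qquad g_*=1-rp,\qquad 0<p<1/r. \tag{3}$$
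The function $p(1-p)/((1-dp)(1-rp))$ increases from $0$ to $\infty$ on $(0,1/r)$. Hence $p$ is unique and increases with $s$. By (2), the limiting MMSE is $m_*$, and integration gives the throughput of [1], [2]:
$$C^{\rm reg}=\tfrac12\big[r\log_2(1-p)-\log_2(1-rp)-\beta\log_2(1-dp)\big]. \tag{4}$$
For noninteger $r$, we take (3) and (4) as definitions. In all cases,
$$C^{\rm reg}-C(\mathbf B)=\frac{\beta}{2\ln2}\int_0^s\big(m(\mathbf B)-m_*\big)\Big|_{\mathsf{snr}=u}\frac{\mathrm du}{u}. \tag{5}$$

## III. Extremal Analysis of the Mapping

### A. Repetition-based spreading

For repetition, two spectral moments suffice. The proof uses the standard interpolation technique for linear programming bounds (see, e.g., [11]). A related result for graph energy appears in [12], and projective planes have been used for signature design in [13].

Recall that a Steiner system $S(2,d,n_0)$ is a family of $d$-subsets of $n_0$ points that covers every pair of points exactly once.

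**Theorem 1.** *Let $n_0=1+r(d-1)$. With repetition-based spreading, every regular mapping satisfies, at every SNR,*
$$C(\mathbf B)\le C^{\rm rep}\triangleq\frac{\log_2(1+tdr)+(n_0-1)\log_2(1+t(r-1))}{2n_0}.$$
*The incidence matrix of an $S(2,d,n_0)$, if one exists, attains equality. Moreover, $C^{\rm rep}>C^{\rm reg}$.*

*Proof.* The diagonal entries of $\mathbf B\mathbf B^T$ equal $r$. The other entries in each row are nonnegative integers with sum $r(d-1)$. The eigenvalues therefore lie in $[0,dr]$, have mean $r$, and have variance at least $r(d-1)$. The law with mass $1/n_0$ at $dr$ and the remaining mass at $r-1$ has mean $r$ and variance exactly $r(d-1)$.

Put $\phi(\nu)=\frac12\log_2(1+t\nu)$. Let $q$ be the quadratic that is tangent to $\phi$ at $r-1$ and agrees with it at $dr$. Since $\phi'''>0$, the interpolation remainder gives $\phi\le q$ on $[0,dr]$, with equality only at these two points. Since $\phi''<0$, the leading coefficient of $q$ is negative. The spectral average of $q$ is thus at most its average under the two-point law, which is $C^{\rm rep}$.

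The same argument applies to the limit $\mu$, and is strict there because $\mu$ has a density. Finally, a Steiner system has $\mathbf B\mathbf B^T=(r-1)\mathbf I+\mathbf 1\mathbf 1^T$, whose spectrum is the two-point law. ∎

For $d=2$ the required system always exists: take $r+1$ resources and one user for each pair of them.

### B. Random binary spreading

Our main result shows that random signs remove this gain over a wide range of parameters.

**Theorem 2.** *Consider random binary spreading with $d\ge2$ and $\beta\ge1$. Suppose that*
$$10\,(d+10-\beta d)\,\mathsf{snr}\le d(d+9). \tag{6}$$
*Then every finite mapping, regular or not, satisfies*
$$m(\mathbf B)\ge m_*,\qquad C(\mathbf B)\le C^{\rm reg}.$$
*If (6) fails, then $C(\mathbf B)\le C^{\rm reg}+10/(d\ln2)$.*

As in the cavity derivation of [1], we remove one resource. Its users may now remain correlated, because the graph has cycles. The next lemma bounds the resulting errors in the cavity equations by a Jensen gap that those same equations contain. Its proof averages over one sign at a time, a discrete version of the integration by parts used for Gaussian matrices [14].

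**Lemma 3.** *Let $\lambda>0$, and let $\mathbf Q$ be real symmetric with $0\preceq\mathbf Q\preceq\lambda\mathbf I$ and $\operatorname{tr}\mathbf Q<1$. Write $\pi_k=Q_{kk}$. For a vector $\sigma$ of independent uniform signs, put*
$$Y=1-\operatorname{tr}\mathbf Q+\sigma^T\mathbf Q\sigma,\qquad X_k=\frac{\sigma_k(\mathbf Q\sigma)_k}{Y},\qquad \Gamma_k=\pi_k-\frac{(\mathbf Q\sigma)_k^2}{Y},$$
$$\varepsilon=\mathbb E[1/Y]-1,\qquad e=\sum_k\big(\pi_k(1-\pi_k)-\mathbb E\Gamma_k\big),\qquad f=\sum_k\big(\pi_k^2(1-\pi_k)-\mathbb E[\Gamma_kX_k]\big).$$
*Then $\varepsilon\ge0$. Moreover, for every $w>0$ and $0\le\theta\le4/5$,*
$$w(\theta e+f)\le\Big(\frac\theta2+\frac{7\delta}2+2\delta^2\Big)\Phi,\qquad\text{where }\ \delta=w\lambda,\quad\Phi=\frac{(w-1)^2+\varepsilon}{w}. \tag{7}$$

*Proof.* **Step 1: averaging over one sign.** Let $\mathbf F$ be the off-diagonal part of $\mathbf Q$, and let $b_k=(\mathbf F\sigma)_k$. Then
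$$Y=1+\sum_j\sigma_jb_j=Y_k+2\sigma_kb_k,\qquad \sigma_k(\mathbf Q\sigma)_k=\pi_k+\sigma_kb_k,$$
where $b_k$ and $Y_k=1+\sum_{i,j\ne k}F_{ij}\sigma_i\sigma_j$ do not depend on $\sigma_k$. Since $Y>0$ for both values of $\sigma_k$, both $Y_k$ and $\Pi_k\triangleq Y_k^2-4b_k^2$ are positive.

Cauchy–Schwarz gives $(\mathbf Q\sigma)_k^2\le\pi_kY$, so $0\le\Gamma_k\le\pi_k$. The product
$$Y\Gamma_k=\pi_kY_k-\pi_k^2-b_k^2 \tag{8}$$
does not depend on $\sigma_k$. With $u_k=Y_k-2\pi_k$ we have $\Pi_k=u_k^2+4Y\Gamma_k$. Therefore
$$u_k^2\le\Pi_k\le Y_k^2. \tag{9}$$

Let $\eta_k=2b_k^2/\Pi_k$ and $\varepsilon_k=\mathbb E\eta_k$. Writing $\mathbb E_k$ for the average over $\sigma_k$ alone,
$$\mathbb E_k\frac1Y=\frac{Y_k}{\Pi_k},\qquad \mathbb E_k\frac{\sigma_kb_k}{Y}=-\eta_k,\qquad \mathbb E_k\frac{\sigma_kb_k}{Y^2}=-2\eta_k\,\mathbb E_k\frac1Y. \tag{10}$$
In particular, $\varepsilon=\mathbb E[(1-Y)/Y]=\sum_k\varepsilon_k\ge0$. Define
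$$S=\sum_k\pi_k^2\le\lambda,\qquad \rho=\frac1\lambda\sum_k\pi_k\varepsilon_k\in[0,\varepsilon],\qquad z=\sqrt{1+\varepsilon}.$$

**Step 2: the error $e$.** By (10), the $k$th summand of $e$ is
$$e_k=\mathbb E\frac{(\pi_k+\sigma_kb_k)^2}{Y}-\pi_k^2=\pi_k^2\varepsilon-\pi_k\varepsilon_k+\tfrac12\mathbb E[\eta_ku_k]. \tag{11}$$
Put $c=1+2\lambda$. We claim that, pointwise,
$$\frac{u_k-c}{\Pi_k}\le\frac{Y_k-c}{c^2}. \tag{12}$$
Indeed, $u_k\le Y_k$, and there are three cases.

- If $u_k\ge c$, then both numerators are nonnegative, and $\Pi_k\ge c^2$ by (9).
- If $Y_k\le c$, then both numerators are nonpositive, and $\Pi_k\le c^2$ by (9).
- Otherwise the left side is negative and the right side is positive.

Since $\mathbf F$ has zero diagonal and $\mathbf F\preceq\mathbf Q\preceq\lambda\mathbf I$,
$$\mathbb E[b_k^2Y_k]=(\mathbf F^2)_{kk}+2(\mathbf F^3)_{kk}\le c\,(\mathbf F^2)_{kk}=c\,\mathbb Eb_k^2 .$$
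Multiplying (12) by $2b_k^2$ and averaging now gives $\mathbb E[\eta_ku_k]\le c\,\varepsilon_k$. Summing (11), we obtain
$$e\le(\tfrac12+\lambda+S)\varepsilon-\lambda\rho .$$
Also $e+S=\mathbb E[\|\mathbf Q\sigma\|^2/Y]\le\lambda$. Substituting $S\le\lambda-e$ yields
$$e\le\frac{\varepsilon/2+\lambda(2\varepsilon-\rho)}{z^2}. \tag{13}$$

**Step 3: the error $f$.** Equations (8) and (10) give
$$\mathbb E[\Gamma_kX_k]=\pi_k\mathbb E[\Gamma_k/Y]-2\mathbb E[\eta_k\Gamma_k].$$
Use $1/Y\ge2-Y$, the bounds $0\le\Gamma_k\le\pi_k$, and the identity $\mathbb E[Y\Gamma_k]=\pi_k(1-\pi_k)-\mathbb Eb_k^2$. They show that the $k$th summand of $f$ is at most
$$\pi_k\big(2e_k-\mathbb Eb_k^2+2\varepsilon_k\big).$$
By (9), $u_k-\Pi_k/2\le u_k-u_k^2/2\le1/2$. Hence (11) implies
$$2e_k-\mathbb Eb_k^2\le2\pi_k^2\varepsilon+\mathbb E[\eta_k(u_k-\Pi_k/2)]\le2\pi_k^2\varepsilon+\varepsilon_k/2 .$$
Since $\sum_k\pi_k^3\le\lambda^2$, it follows that $f\le\frac52\lambda\rho+2\lambda^2\varepsilon$.

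A second bound is needed when $\varepsilon$ is large. Since $\sum_kX_k^2\le\lambda/Y$, Cauchy–Schwarz gives
$$f\le S+\mathbb E\sum_k\pi_k|X_k|\le\lambda+\lambda\,\mathbb EY^{-1/2}\le\lambda(1+z).$$
Together, the two bounds imply
$$f\le\lambda\min\{\tfrac52\rho,\,1+z\}+2\lambda^2\varepsilon. \tag{14}$$

**Step 4: comparison with $\Phi$.** We have $\Phi\ge\varepsilon/w$ by definition. Writing $\Phi=w+z^2/w-2$, the arithmetic-geometric mean inequality also gives $\Phi\ge w\varepsilon/z^2$ and $\Phi\ge2(z-1)$. By (13) and (14),
$$w(\theta e+f)\le\Big(\frac\theta2+2\delta^2\Big)\Phi+\delta h,\qquad h=\frac{4(2\varepsilon-\rho)}{5z^2}+\min\{\tfrac52\rho,\,1+z\}.$$
It remains to prove $h\le7(z-1)$. As a function of $\rho$, $h$ increases up to $\rho_0=2(1+z)/5$ and decreases afterwards.

If $z\le7/5$, then $\varepsilon\le\rho_0$, and taking $\rho=\varepsilon$ gives
$$h\le(z-1)\cdot(z+1)\Big(\frac52+\frac4{5z^2}\Big).$$
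The factor multiplying $z-1$ is convex in $z$. It equals $6.6$ at $z=1$ and is below $6.98$ at $z=7/5$.

If $z\ge7/5$, taking $\rho=\rho_0$ gives
$$h\le z+\frac{13}5-\frac8{25z}-\frac{48}{25z^2}.$$
The right side is below $2.8$ at $z=7/5$, and its derivative is below $3$ thereafter. Thus $h\le7(z-1)$ in both cases. ∎

*Proof of Theorem 2.* **Step 1: the hypothesis.** Condition (6) is equivalent to $p\le1/(d+10)$. If $r\ge d+10$, both hold automatically. Otherwise, substitute $p=1/(d+10)$ in (3) and use the monotonicity of $p$. Set
$$v=1-p\ge\frac{11}{12},\qquad \delta=\frac v{10},\qquad \delta_*=tg_*=\frac{pv}{1-dp}\le\delta .$$
Suppose, for a contradiction, that $D\triangleq m_*-m(\mathbf B)>0$.

**Step 2: removing a resource.** Let $\mathbf M=(\mathbf I+t\mathbf A^T\mathbf A)^{-1}$. Let $\mathbf M^{(n)}$ be the same matrix computed with row $n$ of $\mathbf A$ deleted. Let $\mathbf P$ be the principal submatrix of $t\mathbf M^{(n)}$ indexed by $\partial n$. It satisfies $0\preceq\mathbf P\preceq t\mathbf I$ and is independent of the signs $\sigma$ in row $n$. Put
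$$\mathbf Q=\frac{\mathbf P}{1+\operatorname{tr}\mathbf P},\qquad w=g_*(1+\operatorname{tr}\mathbf P),\qquad\lambda=\frac\delta w .$$
Then $\mathbf Q\preceq(\delta_*/w)\mathbf I\preceq\lambda\mathbf I$, so Lemma 3 applies conditionally on the other rows. We use its notation, usually suppressing the index $n$. For an unused resource, all sums over $k$ are empty.

The Sherman–Morrison formula gives, for $k\in\partial n$,
$$w\Gamma_k=\delta_*M_{kk},\qquad X_k=tA_{nk}(\mathbf A\mathbf M)_{nk}. \tag{15}$$
The variables $X_k=X_{nk}$ have simple row and column sums:
$$\sum_{k\in\partial n}X_{nk}=1-\frac{g_*}{wY},\qquad \sum_{n:\,k\in\partial n}X_{nk}=(t\mathbf A^T\mathbf A\mathbf M)_{kk}=1-M_{kk}. \tag{16}$$

Write $\langle\cdot\rangle=\frac1N\sum_n\mathbb E[\cdot]$. Summing all the $X_{nk}$ in both orders gives
$$1-g_*\Big\langle\frac{1+\varepsilon}w\Big\rangle=\beta(1-m(\mathbf B))=1-g_*+\beta D .$$
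Hence $\langle(1+\varepsilon)/w\rangle\le1$. This implies $\langle1/w\rangle\le1$ and $\langle w\rangle\ge1+\langle\Phi\rangle$. Since $\sum_k\pi_k=1-g_*/w$,
$$\Big\langle\sum_k\pi_k\Big\rangle\ge rp,\qquad\Big\langle w\sum_k\pi_k\Big\rangle\ge rp+\langle\Phi\rangle. \tag{17}$$

**Step 3: three inequalities.** Define
$$L=\Big\langle w\sum_k\pi_k(\pi_k-p)\Big\rangle,\qquad V=\Big\langle\sum_k(\pi_k-p)^2\Big\rangle .$$

First, each user occupies $d$ resources. By (15) and (3),
$$\Big\langle w\sum_k\Gamma_k\Big\rangle=r\delta_*m(\mathbf B)=rpv-r\delta_*D .$$
By the definition of $e$, the left side equals $v\langle w\sum_k\pi_k\rangle-L-\langle we\rangle$. With (17), this gives
$$v\langle\Phi\rangle+r\delta_*D\le L+\langle we\rangle. \tag{18}$$

Second, (15) and the column sums in (16) give
$$\Big\langle w\sum_k\Gamma_k(X_k-p)\Big\rangle=\frac{\delta_*}N\sum_{k=1}^K\mathbb E\big[M_{kk}(m_*-M_{kk})\big]\le\beta\delta_*m_*D\le\beta\delta_*D .$$
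Here we used $M_{kk}(m_*-M_{kk})\le m_*(m_*-M_{kk})$. The left side equals
$$\Big\langle w\sum_k\pi_k(1-\pi_k)(\pi_k-p)\Big\rangle-\langle w(f-pe)\rangle .$$
Since $1-\pi_k=v-(\pi_k-p)$ and $w\pi_k\le\delta$, the first term is at least $vL-\delta V$. Thus
$$vL\le\delta V+\langle w(f-pe)\rangle+\beta\delta_*D. \tag{19}$$

Third, the average resource degree is $r$, so (17) gives
$$V=\Big\langle\sum_k\pi_k(\pi_k-p)\Big\rangle-p\Big(\Big\langle\sum_k\pi_k\Big\rangle-rp\Big)\le L+\Big\langle\sum_k(1-w)\pi_k(\pi_k-p)\Big\rangle .$$
The last term is at most $\frac12\langle(1-w)^2S\rangle+\frac12V$. Since $S\le\delta/w$, we have $(1-w)^2S\le\delta\Phi$. Therefore
$$V\le2L+\delta\langle\Phi\rangle. \tag{20}$$

**Step 4: conclusion.** Insert (20) into (19) and use $v-2\delta=4v/5$:
$$\tfrac45vL\le\delta^2\langle\Phi\rangle+\langle w(f-pe)\rangle+\beta\delta_*D .$$
Multiply (18) by $4v/5$ and substitute this bound. With $\theta=4v/5-p=9v/5-1\in[0,4/5]$, the result is
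$$\big(\tfrac45vd-1\big)\beta\delta_*D\le\langle w(\theta e+f)\rangle+\big(\delta^2-\tfrac45v^2\big)\langle\Phi\rangle .$$
By Lemma 3, the right side is at most
$$\Big(\frac\theta2+\frac{7\delta}2+3\delta^2-\frac45v^2\Big)\langle\Phi\rangle=-\frac{(11v-10)(7v-5)}{100}\,\langle\Phi\rangle\le0 .$$
The left side is positive, because $v\ge11/12$, $d\ge2$ and $D>0$. This contradiction proves $m(\mathbf B)\ge m_*$. Condition (6) also holds at every smaller SNR, so (5) gives $C(\mathbf B)\le C^{\rm reg}$.

Finally, suppose that (6) fails. Then $r<d+10$ and
$$s>s_0\triangleq\frac{d(d+9)}{10(d+10-r)}\ge\frac{d^2}{100}.$$
By (2), $\beta(m_*-m(\mathbf B))\le g_*$ at every SNR. Since $g_*\le m_*$, (3) gives $sg_*^2\le dp(1-p)\le1$. The part of (5) below $s_0$ is nonnegative, so
$$C(\mathbf B)-C^{\rm reg}\le\frac1{2\ln2}\int_{s_0}^\infty u^{-3/2}\,\mathrm du\le\frac{10}{d\ln2}. \qquad\blacksquare$$

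### C. Special cases and sharpness

The throughput comparisons in [1] focus on $d=2$. For regular mappings in that case, condition (6) is unnecessary.

**Proposition 4.** *With random binary spreading and $d=2$, every regular mapping satisfies $m(\mathbf B)\ge m_*$ and $C(\mathbf B)\le C^{\rm reg}$ at every SNR.*

*Proof.* Regard the users as the edges of an $r$-regular multigraph on the resources. Then $\mathbf A\mathbf A^T=r\mathbf I+\mathbf W$, where $\mathbf W$ is its adjacency matrix with independent uniform edge signs. Since $\|\mathbf W\|\le r$,
$$\frac1N\mathbb E\operatorname{tr}(\mathbf I+t\mathbf A\mathbf A^T)^{-1}=\sum_{j\ge0}\frac{(-t)^j}{(1+rt)^{j+1}}\,\frac{\mathbb E\operatorname{tr}\mathbf W^j}{N}.$$
Here $\mathbb E\operatorname{tr}\mathbf W^j$ counts the closed walks of length $j$ that use every edge an even number of times. It vanishes for odd $j$. For even $j$, these walks include the projections of all closed walks in the covering $r$-regular tree. The series is therefore at least its locally tree-like limit $g_*$. Now apply (2) and (5). ∎

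Among regular mappings, the tree-like assumption of [1] is also necessary for attaining these bounds.

**Corollary 5.** *Fix $d$, an integer $r\ge d$, and $s>0$. Assume (6) or $d=2$. With random binary spreading, a sequence of regular mappings satisfies $C(\mathbf B_i)\to C^{\rm reg}$ if and only if it is locally tree-like.*

*Proof.* Sufficiency is the result recalled in Section II. For necessity, take any subsequential limit of the expected eigenvalue distributions, all of which are supported on $[0,dr]$. The integrands in (5) are nonnegative, and their integrals tend to zero. By Fatou's lemma and continuity, the limit has the same transform $\int(1+t\nu)^{-1}$ as $\mu$ on an interval of values of $t$. It therefore equals $\mu$, and all moments converge to those of $\mu$.

The quantity $\mathbb E\operatorname{tr}(\mathbf A\mathbf A^T)^{2j}$ counts the closed walks of length $4j$ that start at a resource and use every edge an even number of times. Projections of closed walks in the covering tree contribute exactly $N\int\nu^{2j}\mu(\mathrm d\nu)$. Each cycle of length $2j$, traversed twice, contributes a further walk. The number of such cycles divided by $N$ must thus tend to zero. ∎

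One example shows that Theorem 2 needs both a restriction on the parameters and its assumption on the chips.

**Proposition 6.** *Let $\mathbf B=\mathbf 1\mathbf 1^T-\mathbf I_4$, whose factor graph is the cube. Here $d=3$ and $\beta=1$.*

*(a) With random binary spreading,*
$$\lim_{s\to\infty}\big(C(\mathbf B)-C^{\rm reg}\big)=\frac{30\log_23+6\log_25}{256}-\frac12\log_2\frac43>0.032 .$$

*(b) Let the chips instead be independent and uniform on $\{\pm1,\pm\mathrm i\}$, and use the conjugate transpose in (1). Then $C(\mathbf B)>C^{\rm reg}$ for all sufficiently small $s>0$.*

*Proof.* (a) Changing the signs of rows and columns, we may make the nonzero entries of the first row and column equal to $1$. The other six signs remain independent and uniform. Put $\mathbf a=(A_{23},A_{34},A_{42})$ and $\mathbf b=(A_{32},A_{43},A_{24})$. Expanding the determinant gives
$$|\det\mathbf A|=|\psi(\mathbf a)+\psi(\mathbf b)-\mathbf a\cdot\mathbf b|,\qquad\psi(\mathbf a)=a_1a_2+a_2a_3+a_3a_1 .$$
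The function $\psi$ equals $3$ on the two constant sign vectors and $-1$ on the other six. The $64$ pairs $(\mathbf a,\mathbf b)$ give the absolute determinants $1,3,5,9$ with the following counts.

| Constant vectors in the pair | 1 | 3 | 5 | 9 |
|---|---|---|---|---|
| Two | 0 | 2 | 0 | 2 |
| One | 12 | 12 | 0 | 0 |
| None | 18 | 12 | 6 | 0 |

Hence
$$C(\mathbf B)-\tfrac12\log_2t\to\tfrac14\mathbb E\log_2|\det\mathbf A|=\frac{30\log_23+6\log_25}{256}.$$
By (3) and (4), $C^{\rm reg}-\frac12\log_2t=\frac12\log_2((1-p)^2/p)$. This tends to $\frac12\log_2(4/3)$ as $p\to1/3$.

(b) Now $\mathbb E\operatorname{tr}(\mathbf A\mathbf A^*)^j$ counts the closed walks of length $2j$, starting at a resource, whose net number of crossings of each edge is divisible by four. These include all projections of closed tree walks.

Suppose that there is another such walk with $j\le6$. Cancelling backtracks cyclically leaves a nonempty nonbacktracking closed walk with the same net crossings. It uses each of its edges at least twice. Its support is therefore connected, has minimum degree at least two, and has at most six edges. Being bipartite, the support is a cycle or $K_{2,3}$. The cube contains no $K_{2,3}$. A cycle would have to be traversed at least four times, which takes at least $16$ steps. So the first six moments agree with those of $\mu$.

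Two adjacent faces of the cube consist of three paths $P_1,P_2,P_3$, of lengths $1,3,3$, from one resource to one user. The walk $P_1P_2^{-1}P_3P_1^{-1}P_2P_3^{-1}$ is nonbacktracking, has length $14$, and has zero net crossings on every edge. The seventh moment thus exceeds that of $\mu$. The seventh Taylor coefficient of $\ln(1+x)$ is positive, so $C(\mathbf B)-C^{\rm reg}=\kappa s^7+O(s^8)$ with $\kappa>0$. ∎

## IV. Numerical Results

Theorem 2 applies at every SNR for $d\ge20$ when $\beta=1.5$, for $d\ge10$ when $\beta=2$, and for $d\ge5$ when $\beta=3$. At $\beta=1$ it covers $\mathsf{snr}\le d(d+9)/100$.

Condition (6) can also be written as $1/m_*-1\le d/10$. The left side is the output signal-to-interference-plus-noise ratio of the linear MMSE receiver for the scheme of [1].

For the parameters $d=2$ and $\beta=1.5$ used in [1], the supremum over regular mappings is now known for both schemes at every SNR. For repetition, it is attained by the $4\times6$ mapping with one user on each pair of resources. For random signs, it is the tree-like limit. The table gives throughputs in bits per resource at $\mathsf{snr}=10$, where the Cover–Wyner bound equals $2$.

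| Mapping | Repetition | Random signs |
|---|---|---|
| Locally tree-like limit | 1.849 | **1.849** |
| All pairs of four resources | **1.917** | 1.841 |

The last entry is an exact average over the signs, rounded. As $\mathsf{snr}\to\infty$, repetition on the $4\times6$ mapping closes exactly half of the gap between $C^{\rm reg}$ and the Cover–Wyner bound.

## V. Concluding Remarks

Under condition (6), the throughput of [1] is an upper bound for every finite mapping with $d$ randomly signed chips per user, and it cannot be lowered when $\beta d$ is an integer. In that range, any improvement must come from something other than the mapping, such as designed signs, unequal amplitudes or a different sparsity.

For $d\ge3$ and $\beta d<d+10$, the optimum above the SNR threshold remains undetermined. Theorem 2 bounds the possible gain there by $10/(d\ln2)$, and Proposition 6 shows that the gain can be positive. We do not claim that the constant $10$ is best possible. Our only counterexample with binary signs has $\beta=1$, so it remains open whether the tree is optimal at every SNR for every $\beta>1$ with $\beta d$ an integer.
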